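\documentclass[twocolumn,amsmath,amssymb,prl]{revtex4}

\begin{document}

\title{Optimal Lower Bounds on Interspike Intervals in Networks of\\
Pulse-Coupled Oscillators with Delayed Excitatory Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study finite networks of identical Mirollo--Strogatz oscillators
with concave charging curve $f$, delay $0<\tau<1$, no
self-interaction, and excitatory inputs of total strength
$\varepsilon<1$ per oscillator. Wu and Chen proved that interspike
intervals exceed $\tau$ if $f(\tau)+\varepsilon<1$ and no spike is in
transit initially. For such initial states we show that the shortest
possible interval is exactly $L=f^{-1}(1-\varepsilon)$, in every
network and for all $\tau$ and $\varepsilon$. We then allow finitely
many spikes in transit. The optimal long-time bound over all networks
becomes $\max\{L-f^{-1}(\varepsilon),0\}$. Some networks therefore
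violate the bound $\tau$ forever although $f(\tau)+\varepsilon<1$,
while all-to-all networks in this region always recover it. Finally,
$k$ consecutive intervals have a positive long-time bound, uniform
over networks, if and only if $\varepsilon<k/(k+1)$.
\end{abstract}

\maketitle

Many natural networks, among them heart pacemaker cells, neurons and
swarms of fireflies, consist of rhythmic units that communicate by
brief signals \cite{Peskin,Buck}. The usual mathematical description
is the pulse-coupled model of Mirollo and Strogatz \cite{MS}. When
the signals take time to travel, excitatory coupling in this model
produces clusters, desynchronization and unstable attractors
\cite{Ernst,Timme,AT,WC07}.

With a delay, the state of a network includes the spikes in transit,
so a rigorous analysis needs to control how fast an oscillator can
fire. For nonleaky integrators with total input $\varepsilon$, the
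relevant time scale $1-\varepsilon$ appears in the phase-locking
results of Hopfield and Herz \cite{HH} and, with delays, of Gerstner
\cite{Gerstner}. For a concave charging curve $f$, Wu and Chen
\cite{WC07} showed that interspike intervals exceed $2\tau$ in
all-to-all networks with small enough delay $\tau$ and coupling. In
Theorem 1 of \cite{WC08} they obtained the bound $\tau$ for every
normalized network with $f(\tau)+\varepsilon<1$. Both of their proofs
trace a short interval back to the initial time and need that no
spike is then in transit. Neither result applies to a running network
that has just been stimulated. Ashwin and Timme \cite{AT} did allow
arbitrary histories. For all-to-all coupling they bounded the
eventual number of firings within one delay time.

In this Letter we find the optimal bound on interspike intervals,
both without and with spikes in transit. Without them, a continuation
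of the argument of Wu and Chen gives the bound
$f^{-1}(1-\varepsilon)$ for every delay, and each of their networks
attains it (Theorem 1). The main part of the Letter removes the
assumption on the initial state. The long-time bound then drops by
$f^{-1}(\varepsilon)$, and it stays positive if $\varepsilon<1/2$
(Theorem 2). All-to-all networks with $f(\tau)+\varepsilon<1$ regain
the bound $\tau$ in a time independent of their size (Theorem 3). For
general networks the drop cannot be reduced, because pairs of closely
spaced spikes can circulate forever (Theorem 4). We end with the
critical coupling strength for longer bursts (Theorem 5).

The network has $N$ oscillators with phases $\phi_i\in[0,1]$. Between
events,
\begin{equation}
\mathrm d\phi_i/\mathrm dt=1 .
\end{equation}
On reaching the value $1$ an oscillator fires and is reset:
\begin{equation}
\phi_i(t)=1\ \Rightarrow\ \phi_i(t^+)=0 .
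\end{equation}
A spike emitted by a presynaptic oscillator $j\in\mathrm{Pre}(i)$
arrives at $i$ after a delay $\tau_{ji}$ and has strength
$\varepsilon_{ji}>0$. If spikes of total strength $e$ arrive at time
$t$, then
\begin{equation}
\phi_i(t)=f^{-1}\big(\min\{1,f(\phi_i(t^-))+e\}\big).
\end{equation}
Here $f\in C^2[0,1]$, $f'>0$, $f''<0$, $f(0)=0$ and $f(1)=1$. We call
$f(\phi_i)$ the potential. We make three assumptions: (i) the initial
state consists of phases $0<\phi_i(0)\le1$ and, for each oscillator,
at most $K<\infty$ spikes emitted at arbitrary distinct times in
$(-\tau,0)$, which act if they arrive at a positive time; (ii)
$0<\tau_{ji}\le\tau$; (iii)
$\sum_{j\in\mathrm{Pre}(i)}\varepsilon_{ji}\le\varepsilon$ for all
$i$, where $0<\varepsilon<1$.

A network is called {\it standard} if it has no self-interaction, all
delays equal $\tau<1$, and equality holds in (iii) for all $i$. The
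setting of \cite{WC08} is a standard network with $K=0$.

The $m$-th firing time of oscillator $i$ in $[0,\infty)$ is denoted
by $t^i_m$. An {\it interspike interval} is a set
$(t^i_m,t^i_{m+1}]$, or its length. It has length at most $1$, and it
contains an arrival if it is shorter. As the delays are positive,
induction over short time windows shows that the solution is unique
and has finitely many events in bounded time.

Put $g=f^{-1}$ on $[0,1]$ and $g=0$ on $(-\infty,0)$. This function
is convex and nondecreasing. Our bounds involve the constants
\begin{equation}
L=g(1-\varepsilon),\qquad \beta=g(\varepsilon).
\end{equation}
In the parameter square $\mathcal A=\{0<\tau<1,\ 0<\varepsilon<1\}$
we distinguish the regions
\begin{gather*}
\mathcal A_1=\{\tau<L\},\qquad \mathcal A_2=\{\tau\ge L\},\\
\mathcal A_0=\{\tau<L-\beta\}\subset\mathcal A_1 .
\end{gather*}
The first two are those of \cite{WC08}, since $\tau<L$ means
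$f(\tau)+\varepsilon<1$. Note that $L-\beta>0$ exactly when
$\varepsilon<1/2$.

We begin with two inequalities. They express the known fact that a
spike is most effective when it comes late \cite{Ernst,WC07}. Suppose
that an oscillator has phase $\theta$ just after time $s$, and let
$E(s,t]$ be the total strength that it receives in $(s,t]$. Up to its
next firing, $\phi(t)\ge\theta+t-s$. Since $f'$ decreases, the
difference $f(\phi(t))-f(\theta+t-s)$ does not increase between
arrivals. At an arrival it grows by at most the strength received.
Hence, up to and including the next firing,
\begin{equation}
f(\phi(t))\le f(\theta+t-s)+E(s,t].\label{A}
\end{equation}
At that firing we get $\theta+t-s\ge g(1-E(s,t])$. Let $b$ be the
$k$-th firing after $s$. Adding $k$ such inequalities and using the
convexity of $g$ gives
\begin{equation}
\theta+b-s\ge k\,g\big(1-E(s,b]/k\big).\label{B}
\end{equation}

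In particular, an interspike interval shorter than $L$ receives more
than $\varepsilon$. By (iii), it contains two arrivals from the same
oscillator. Call the time between two successive emissions of an
oscillator, those at negative times included, a {\it gap}. We have
obtained the following form of the descent step of \cite{WC07,WC08}.

(D) {\it If an interspike interval $(a,b]$ of oscillator $i$ is
shorter than $L$, then some $j\in\mathrm{Pre}(i)$ has a strictly
shorter gap with both ends in $(a-\tau_{ji},b-\tau_{ji}]$.}

Let $\delta_0>0$ be the minimum of $L$ and of the finitely many gaps
that begin at negative times. If some gap were shorter than
$\delta_0$, take such a gap with the earliest end. It is an
interspike interval, and (D) yields a shorter gap that ends earlier,
which is impossible. Thus
\begin{equation}
\text{all gaps are at least }\delta_0.\label{gap}
\end{equation}
For $K=0$ we have $\delta_0=L$.

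To see that $L$ is attained, take any oscillator $i$ of any standard
network, and let $K=0$. It suffices to make all the other oscillators
fire for the first time at one instant, so that their spikes arrive a
time $L$ after the first firing of $i$. Then $i$ fires again, because
$f(L)+\varepsilon=1$. There are three cases, and in each of them no
spike arrives anywhere before time $\tau$.

\noindent{\bf Case 1}: $\tau\ge L$.

Take $\phi_i(0)=1-\tau+L$ and $\phi_j(0)=1$ for $j\ne i$. Oscillator
$i$ fires at $\tau-L$, and the spikes of the others arrive at $\tau$.

\noindent{\bf Case 2}: $L/2\le\tau<L$.

Take $\phi_i(0)=1$ and $\phi_j(0)=1-L+\tau$ for $j\ne i$. The others
fire at $L-\tau\le\tau$, and their spikes arrive at $L$.

\noindent{\bf Case 3}: $\tau<L/2$.

Take $\phi_i(0)=1$ and $\phi_j(0)=\psi_j-\tau$ for $j\ne i$, where
$f(\psi_j)=f(1-L+2\tau)-\varepsilon_{ij}$ and $\varepsilon_{ij}=0$
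for a missing link. By concavity,
\[
f(1-L+2\tau)-f(\tau)>f(1)-f(L)=\varepsilon\ge\varepsilon_{ij},
\]
so $\tau<\psi_j<1$. After the spike of $i$ has arrived at time
$\tau$, every $j\ne i$ has phase $1-L+2\tau<1$. These oscillators
fire at $L-\tau$, and their spikes arrive at $L$. We have proved

{\it Theorem 1:} Under (i)--(iii) with $K=0$, every interspike
interval is at least $L=f^{-1}(1-\varepsilon)$. For every
$(\tau,\varepsilon)\in\mathcal A$, every standard network and each of
its oscillators, there are initial phases (with $K=0$) for which that
oscillator has an interval equal to $L$.

Throughout $\mathcal A_1$ this bound is strictly larger than the
bound $\tau$ of \cite{WC08}. In $\mathcal A_2$ that paper gives no
bound.

We turn to initial states with spikes in transit. The constant in
(\ref{gap}) now depends on the initial state, and we want bounds that
do not. For a solution and an integer $k\ge1$, define
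\[
D_k=\min_i\ \liminf_{m\to\infty}\,(t^i_{m+k}-t^i_m).
\]
The idea is that a nearly shortest run of $k$ intervals can receive
$k+1$ spikes from one oscillator only if the first of them arrives
just after the reset, where it has the least effect.

Fix $0<\eta<\delta_0/2$. After some time $T\ge0$, any $k+1$
successive firings of an oscillator span at least $D_k-\eta$. Choose
$a=t^i_m>T+\tau$ and $b=t^i_{m+k}$ with $b-a\le D_k+\eta$, and put
$s=a+2\eta$. By (\ref{gap}), oscillator $i$ does not fire in $(a,s]$
and receives there at most one spike from each presynaptic
oscillator. So by (\ref{A}) its phase $\theta$ at time $s$ satisfies
$f(\theta)\le f(2\eta)+\varepsilon$.

The half-open window $(s,b]$ has length at most $D_k-\eta$, so it
contains at most $k$ arrivals from each presynaptic oscillator. Thus
$E(s,b]\le k\varepsilon$ and $E(a,b]\le(k+1)\varepsilon$. We apply
(\ref{B}) once from $s$ and once from $a$, and let $\eta\to0$. This
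gives
\begin{equation}
D_k\ge\max\Big\{kL-\beta,\
k\,g\Big(1-\frac{k+1}{k}\,\varepsilon\Big)\Big\}.\label{Dk}
\end{equation}

For $k=1$ and $\varepsilon<1/2$ we can also say how fast the bound is
approached. Put $\ell=g(1-2\varepsilon)>0$. Let $\kappa_0$ be the
largest number of emissions of one oscillator that span less than
$\ell$. It is finite by (\ref{gap}). For $n\ge1$ define $\kappa_n$ in
the same way, counting only emissions in $[(n-1)\tau,\infty)$. Then
$\kappa_0\le K+\kappa_1$.

By (\ref{B}), an interspike interval shorter than $\ell$ receives
more than $2\varepsilon$. So between $k+1\ge2$ firings that span less
than $\ell$, at least $2k+1$ spikes arrive from a single oscillator.
Consequently
\[
\kappa_n-1\ge2(\kappa_{n+1}-1),\qquad n\ge0 .
\]
The case $n=0$ gives $\kappa_1-1\le K$, and then
$\kappa_{n+1}-1\le2^{-n}K$. With $n_0=\lceil\log_2(K+1)\rceil$ we get
$\kappa_{n_0+1}=1$. That is, every interspike interval beginning at
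or after $n_0\tau$ is at least $\ell$.

Now set $\gamma=f'(1)/f'(0)\in(0,1)$ and
\begin{equation}
\ell_n=\big[1-(1-\gamma)^{n+1}\big](L-\beta).\label{elln}
\end{equation}
We claim that intervals beginning at or after $(n_0+n)\tau$ are at
least $\ell_n$. This holds for $n=0$, because
$1/f'(0)\le g'\le1/f'(1)$ on $[0,1]$ implies
$\ell_0\le(1-2\varepsilon)/f'(0)\le\ell$.

Assume the claim for $n$, and suppose that an interval $(a,b]$ with
$a\ge(n_0+n+1)\tau$ is shorter than $\ell_{n+1}$. For $s=b-\ell_n$ we
have
\begin{equation}
0\le s-a<\ell_{n+1}-\ell_n=\gamma(L-\beta-\ell_n)\le\ell_n.
\label{sa}
\end{equation}
The spikes arriving in $(a,b]$ were emitted after $(n_0+n)\tau$.
Hence each presynaptic oscillator contributes at most one to $(a,s]$
and at most one to $(s,b]$. Let $\theta$ be the phase just after $s$.
Inequality (\ref{A}) gives $f(\theta)\le\varepsilon+f'(0)(s-a)$.
Inequality (\ref{B}) gives $\theta\ge L-\ell_n>\beta$, so that
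$f(\theta)\ge\varepsilon+f'(1)(L-\beta-\ell_n)$. Together these
contradict (\ref{sa}). The claim follows, and with it

{\it Theorem 2:} Under (i)--(iii), every solution satisfies
(\ref{Dk}) for all $k\ge1$. If $\varepsilon<1/2$ and $n\ge0$ is an
integer, every interspike interval that begins at or after time
$(\lceil\log_2(K+1)\rceil+n)\tau$ is at least the number $\ell_n$ in
(\ref{elln}).

None of these estimates depends on the size or the wiring of the
network. We record three properties that hold under (i)--(iii) for
any $K$.

{\it Property 1:} If $(\tau,\varepsilon)\in\mathcal A_0$, all
interspike intervals beginning after time $\tau\log_2(K+1)+C$ exceed
$\tau$, where $C$ depends only on $f$, $\tau$ and $\varepsilon$.

{\it Property 2:} Eventually, no oscillator fires more than
$\lfloor(L+\beta+\tau)/L\rfloor$ times in a closed window of length
$\tau$.

{\it Property 3:} If the interspike intervals of every oscillator
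form an eventually periodic sequence, then they are eventually all at
least $L$.

For Property 1, choose $n$ with $\ell_n>\tau$. For Property 2, note
that $k=\lfloor(L+\beta+\tau)/L\rfloor$ satisfies
$D_k\ge kL-\beta>\tau$. For Property 3, if the shortest recurring
interval were less than $L$, then (D) applied to a late occurrence
would give a shorter recurring one.

Property 2 sharpens Theorem 1 of \cite{AT} for the present model and
extends it to all networks. The count proved there for all-to-all
coupling is $\lfloor(1+\tau)/(1-V_1\varepsilon)\rfloor$, where
$V_1\varepsilon<1$ is an upper bound for the largest phase jump
$1-L$. That count is at least $\lfloor(1+\tau)/L\rfloor$, whereas
$L+\beta<1$ by strict convexity.

We next show that all-to-all networks recover the bound of
\cite{WC08} in the whole of $\mathcal A_1$. Consider a standard
network with $\varepsilon_{ij}=\varepsilon/(N-1)$ for all $i\ne j$.
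Let $\lambda<L$ be a positive integer multiple of $\tau$, and suppose
that an interspike interval $(a,b]$ has length at most $\lambda$. Let
$k+1$ be the largest number of firings of one oscillator in $[0,a]$.
We estimate $k$ from both sides.

An interval shorter than $L$ receives more than $\varepsilon$, which
here means at least $N$ spikes. By repeated use of (D), every window
$(a-n\tau,b-n\tau]$ with $1\le n\le a/\tau$ therefore contains at
least $N$ firings of the network. The windows with
$n\tau=\lambda,2\lambda,\ldots,\lfloor a/\lambda\rfloor\lambda$ are
disjoint and lie in $(0,a]$. Hence
$k+1\ge\lfloor a/\lambda\rfloor$, and $k>a/\lambda-2$.

On the other hand, no oscillator receives more than
$(k+1+K)\varepsilon$ in $(0,a]$. By convexity,
\[
g(1-\varepsilon-u)\ge L-u\,g'(1-\varepsilon)\ge L-u(1-L)/\varepsilon
\]
for $u\ge0$. So (\ref{B}), applied to an oscillator with $k+1$
firings, gives
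\[
a\ge kL-(K+1)(1-L),
\]
which is trivially true for $k=0$ as well. Eliminating $k$, we find
\[
a(L-\lambda)/\lambda<2L+(K+1)(1-L)\le K+2 .
\]
This establishes

{\it Theorem 3:} In a standard all-to-all network, let $\lambda$ be a
positive integer multiple of $\tau$ with $f(\lambda)+\varepsilon<1$.
For any initial state as in (i), every interspike interval that
begins at or after time $(K+2)\lambda/(L-\lambda)$ is longer than
$\lambda$.

The choices $\lambda=\tau$ and $\lambda=2\tau$ show that, for
all-to-all coupling, the bounds of \cite{WC08} and \cite{WC07} hold
after a transient whatever the history.

Theorem 3 and Property 3 might suggest that the loss of $\beta$ in
Theorem 2 is a defect of the proof. We now show that it is real. The
networks are rings of layers in the manner of a synfire chain
\cite{Abeles}, and we choose their couplings to fit prescribed firing
times, as in \cite{MT}. However, Property 3 forbids a periodic
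example. By (D), a short interval must grow at every transmission,
and we have to keep its total growth small.

We shall write down a schedule of firing times and check that, from
some time on, each oscillator fires as scheduled if its inputs do.
This suffices. Take as initial state the phases and the spikes in
transit at a late instant without firings or arrivals. By induction
over windows of length $\tau$, the solution follows the schedule. Fix
any $(\tau,\varepsilon)\in\mathcal A$.

\noindent{\bf Step 1}: The network.

Let $J=(\max\{L-\beta,0\},\,1-\beta)$, so that
\begin{equation}
d>0,\qquad L<\beta+d<1\qquad(d\in J).\label{J}
\end{equation}
Call $d\in J$ {\it admissible} if $\tau=qh$ and $1+d=Mh$ with coprime
positive integers $q,M$ and with $h<1-d$. Admissible values are dense
in $J$, since it is enough that $(1+d)/\tau$ be rational with a large
denominator. Fix one of them. Choose an integer $r$ such that $c=rh$
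lies in $(d,1)$, and put $R=q+r$. Note that $0<q,r<M$.

The oscillators are $X_n$ and $Y_n$, with $n$ taken modulo $M$. Both
$X_n$ and $Y_n$ have a strong link, of strength $\varepsilon-w$, from
$X_{n-q}$. In addition there are weak links, of a small strength
$w>0$, from $Y_{n-R}$ to $X_n$ and from $X_{n-R}$ to $Y_n$. This
network is standard. It is strongly connected because $q$ and $M$ are
coprime.

\noindent{\bf Step 2}: The schedule.

Put $H(\theta)=g(f(\theta)+w)$, and for $v\in U=[-\eta,\eta]$ define
\begin{equation}
F(v)=d-c+1-H\big(H(1-c+v)+d-v\big).\label{F}
\end{equation}
We first take $\eta>0$ small, in particular
$2\eta<\min\{d,c-d,1-c\}$, and then take $w$ small. At $w=0$ the
arguments of $H$ in (\ref{F}) lie in a compact subset of $(0,1)$, and
$F\equiv0$. For $w>0$ we have
$H'(\theta)=f'(\theta)/f'(H(\theta))>1$, and $H'\to1$ uniformly as
$w\to0$. Moreover,
\[
F'(v)=-H'\big(H(1-c+v)+d-v\big)\,\big[H'(1-c+v)-1\big].
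\]
For small $w$, therefore, $-1<F'<0$ and $F$ maps $U$ into its
interior. Let $z$ be the fixed point of $F$.

Take $y_0<z<x_0$ in $U$, at equal distances from $z$. Then
$y_0<F(x_0)<z<F(y_0)<x_0$, so we can choose
\begin{gather*}
x_0>x_1>\cdots>x_{R-1}>F(y_0),\\
y_0<y_1<\cdots<y_{R-1}<F(x_0).
\end{gather*}
For $n\ge R$ set
\begin{equation}
x_n=F(y_{n-R}),\qquad y_n=F(x_{n-R}).\label{rec}
\end{equation}
As $F$ is a strictly decreasing contraction, induction shows that
$x_n$ decreases strictly to $z$ and $y_n$ increases strictly to $z$.
In particular,
\begin{equation}
y_{n-q}<y_n<x_n<x_{n-q}.\label{nest}
\end{equation}
The schedule is as follows. For every integer $n\ge0$, oscillator
$X_n$ fires at $nh+x_n$ and $nh+d$, and oscillator $Y_n$ fires at
$nh+y_n$ and $nh+d$. Only the labels of the oscillators are reduced
modulo $M$.

\noindent{\bf Step 3}: One cycle.

Consider $X_n$ or $Y_n$ for large $n$, in the local time $t-nh$. Its
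previous firing, at $(n-M)h+d$, has local time $-1$. Exactly four
spikes arrive in $(-1,d]$. Two weak ones come at $v-c$ and $d-c$,
where $v=y_{n-R}$ for $X_n$ and $v=x_{n-R}$ for $Y_n$. Two strong
ones come at $x_{n-q}$ and $d$.

After the weak spikes the phase is $H(H(1-c+v)+d-v)<1$. It then
drifts to the threshold at the local time $F(v)$, which is $x_n$ or
$y_n$ by (\ref{rec}). By (\ref{nest}), this firing precedes the first
strong spike.

That spike finds a phase in $(0,2\eta]$ and moves it close to
$\beta$. So the phase just before the local time $d$ tends to
$\beta+d$, uniformly in $n$, as $\eta,w\to0$. By (\ref{J}), for small
$\eta$ and $w$ it lies strictly between $g(1-\varepsilon+w)$ and $1$.
The next firing is thus caused by the second strong spike, at the
local time $d$.

This verifies the schedule. Every second interspike interval of every
oscillator is within $\eta$ of $d$. Three successive firings span
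more than $1>\tau$, so we may take $K=2$.

\noindent{\bf Step 4}: Nearby initial states.

At each oscillator of this solution the arrivals occur at distinct
times and at phases below $1$. Each arrival either leaves the
potential strictly below the threshold or overshoots it strictly.
Hence, over any fixed finite time, the firing times depend
continuously on the initial phases and emission times.

Perturb these data slightly. As long as the cycles keep the form
found in Step 3, the second firings of $X_n$ and $Y_n$ are caused by
the same spike. They occur at a common time $nh+d+e_n$, where
$e_n=e_{n-q}$, so the $e_n$ remain uniformly small. The first firings
obey (\ref{rec}) with $F$ replaced by a map $F_n$, obtained by moving
the reset by $e_{n-M}$ and the second weak arrival by $e_{n-R}$.

The map $F_n$ is the same for $X_n$ and $Y_n$. It is strictly
decreasing, sends $U$ into itself, and equals $F_{n-q}$. Applying it
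to (\ref{nest}) at index $n-R$ therefore gives (\ref{nest}) at index
$n$, and Step 3 applies again. By continuity, (\ref{nest}) and the
form of the cycles hold on an arbitrarily long initial stretch. By
induction they hold forever. Taking $d$ near the left end of $J$, we
arrive at

{\it Theorem 4:} For every $(\tau,\varepsilon)\in\mathcal A$ and
$\delta>0$ there is a strongly connected standard network with the
following property. For a nonempty open set of initial states with
$K=2$, every oscillator has infinitely many interspike intervals
shorter than $\max\{L-\beta,0\}+\delta$.

The bound on $D_1$ in Theorem 2 is therefore optimal for all
parameters in $\mathcal A$. If $L-\beta<\tau<L$, the conclusion of
\cite{WC08} can fail at arbitrarily late times although the
parameters lie in $\mathcal A_1$. So the region $\mathcal A_0$ in
Property 1 cannot be enlarged, except possibly on its boundary. Note
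also that, for $d+\eta<L$, the schedule of Step 2 converges to a
periodic firing pattern which, by Property 3, no solution has.

As an illustration, take the leaky integrate-and-fire curve
$f(\phi)=1.05\,(1-21^{-\phi})$ used in \cite{WC08}, with
$\varepsilon=0.3$. Then $L\approx0.361$ and $L-\beta\approx0.250$.
For $\tau=0.03$ and $K=0$, Theorem 1 raises the bound from $0.03$ to
$L$. For $\tau=0.3$ and $K>0$, all-to-all networks eventually have
only intervals longer than $0.3$, while a suitable ring keeps
producing intervals shorter than $0.26$.

It remains to test (\ref{Dk}) for $k\ge2$. We use copies of the above
ring as pacemakers for a larger network. There each volley of
incoming spikes is split in two: a part of strength about $\alpha_l$
arrives just before the $l$-th firing, and the rest just after it.

Let $(\alpha_l)_{l\in\mathbb Z}$ be a sequence of period $p$ with
\begin{equation}
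0<\alpha_l<\varepsilon,\qquad
\alpha_{l+1}-\alpha_l<1-\varepsilon,\label{alpha}
\end{equation}
and put
\begin{equation}
u_l=g(1-\alpha_{l+1})-g(\varepsilon-\alpha_l)\in(0,1).\label{u}
\end{equation}
We claim that for every $\delta>0$ some standard network has a
solution in which the successive intervals of one oscillator follow
the sequence $(u_l)$ forever, each with an error below $\delta$.

\noindent{\bf Step 5}: The pacemakers.

The sets $m(1+J)$, $m=1,2,\ldots$, cover all large real numbers.
After replacing $p$ by a multiple, we may thus assume that
$u_0+\cdots+u_{p-1}=m(1+d_0)$ with $d_0\in J$. Build the ring of
Steps 1--3 for an admissible $d$ near $d_0$, and let
\[
Z=\{0,\,d-z\}+(1+d)\mathbb Z .
\]
Choose times $b_l$ with $b_{l+p}=b_l+m(1+d)$, such that the sets
$b_l+Z$, $0\le l<p$, are pairwise disjoint. Disjointness excludes
only a discrete set of values for each difference $b_l-b_{l'}$. So by
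taking $d$ close to $d_0$ we can also make every $b_{l+1}-b_l$ as
close to $u_l$ as we wish.

Take $p$ copies of the ring, and shift the schedule of copy $l$ by
$b_l-z-\tau$, for $0\le l<p$. Write $\xi^X_n=x_n-z$ and
$\xi^Y_n=y_n-z$. Both sequences tend to $0$.

\noindent{\bf Step 6}: The new oscillators.

Add oscillators $W_n^\sigma$, with $n$ taken modulo $mM$ and
$\sigma=(\sigma_0,\ldots,\sigma_{p-1})\in\{X,Y\}^p$. For each $l$,
oscillator $W_n^\sigma$ has a link of small strength $\nu$ from copy
$l$. It comes from $X_n$ if $\sigma_l=X$ and from $Y_n$ if
$\sigma_l=Y$. Put $\varepsilon'=\varepsilon-p\nu$. From each
$W_{n-q}^{\sigma'}$, oscillator $W_n^\sigma$ has a link of strength
\[
\varepsilon'\prod_{l=0}^{p-1}\pi_l(\sigma'_l),\qquad
\pi_l(Y)=1-\pi_l(X)=\alpha'_l/\varepsilon' .
\]
The numbers $\alpha'_l\in(0,\varepsilon')$ will be fixed in Step 7.
The enlarged network is standard.

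For all large integers $n$ and $0\le l<p$, we schedule $W_n^\sigma$
to fire at
\[
nh+b_l+\xi_n^{\sigma_l}.
\]
A spike from copy $l$ arrives at exactly this time, and we call it
the trigger. The oscillators $W^{\sigma'}_{n-q}$ deliver the total
strength $\alpha'_l$ at $nh+b_l+\xi^Y_{n-q}$, and the total strength
$\varepsilon'-\alpha'_l$ at $nh+b_l+\xi^X_{n-q}$. By (\ref{nest}),
the trigger comes strictly between these two parts of the volley.

We call the other pacemaker spikes stray. As $n\to\infty$, their
local arrival times $t-nh$ approach the points of
$\bigcup_l(b_l+Z)$ other than the $b_l$, $l\in\mathbb Z$. This uses
the disjointness in Step 5. The limiting times do not depend on
$\sigma$.

\noindent{\bf Step 7}: The weights.

Near $\alpha_l$ define
\[
G_l(\alpha)=1-f\big(g(\varepsilon-\alpha)+u_l\big).
\]
Then $G_l(\alpha_l)=\alpha_{l+1}$ by (\ref{u}), and $0<G_l'<1$
because $f'$ is strictly decreasing. So for a small $\rho>0$, each
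$G_l$ maps $U_l=[\alpha_l-\rho,\alpha_l+\rho]\subset(0,\varepsilon)$
into the interior of $U_{l+1}$. This $\rho$ does not depend on the
choices in Steps 5 and 6.

Consider an oscillator that has potential $\varepsilon'-\alpha$ at
time $b_l$ and receives only the stray spikes, at their limiting
times. Let $V_l(\alpha)$ be its potential at time $b_{l+1}$, and put
$\tilde G_l=1-\nu/2-V_l$. At most $2p$ stray spikes are involved,
each of strength $\nu$. Take $\nu$ and all $|b_{l+1}-b_l-u_l|$ small
enough. Then $U_l\subset(0,\varepsilon')$, the oscillator stays below
the threshold for $\alpha\in U_l$, and the continuous map
$\tilde G_l$ is so close to $G_l$ that it sends $U_l$ into $U_{l+1}$.

The composition $\tilde G_{p-1}\circ\cdots\circ\tilde G_0$ thus has a
fixed point in $U_0$. Its orbit is a $p$-periodic sequence
$\alpha'_l\in U_l$ with
\begin{equation}
V_l(\alpha'_l)+\alpha'_{l+1}=1-\nu/2.\label{bal}
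\end{equation}

We can now verify the schedule. After the reset at the $l$-th
trigger, the late part of the volley brings the potential to
$\varepsilon'-\alpha'_l+o(1)$ as $n\to\infty$. The stray spikes and
the early part of the next volley follow. By (\ref{bal}), the
potential just before the next trigger is $1-\nu/2+o(1)$. For large
$n$ this lies in $(1-\nu,1)$, so the oscillator fires at that trigger
and not before. Errors do not accumulate, since each firing resets
the potential. The intervals converge to the numbers $b_{l+1}-b_l$,
and starting late enough proves the claim.

We apply the claim to two sequences of period $k+1$, with a small
$\zeta>0$.

\noindent{\bf Case 1}: $\varepsilon\le1/2$.

Take $\alpha_0=\zeta$ and
$\alpha_1=\cdots=\alpha_k=\varepsilon-\zeta$. Then (\ref{alpha})
holds. As $\zeta\to0$, we have $u_0\to L-\beta$ and $u_l\to L$ for
$1\le l<k$. Thus $u_0+\cdots+u_{k-1}\to kL-\beta$.

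\noindent{\bf Case 2}: $\varepsilon\ge k/(k+1)$.

Take $\alpha_l=\zeta+l(1-\varepsilon-2\zeta)$ for $0\le l\le k$.
Since $k(1-\varepsilon)\le\varepsilon$, we have
$\alpha_k\le\varepsilon-\zeta$, and (\ref{alpha}) holds. For
$0\le l<k$ the two arguments of $g$ in (\ref{u}) differ by $2\zeta$.
Thus $u_0+\cdots+u_{k-1}\to0$.

The second term in (\ref{Dk}) is positive whenever
$\varepsilon<k/(k+1)$. Combining the two cases with Theorem 2
therefore yields

{\it Theorem 5:} Fix $f$, $(\tau,\varepsilon)\in\mathcal A$ and
$k\ge1$. Let $D_k^*$ be the infimum of $D_k$ over all standard
networks and all initial states with finitely many spikes in transit.
Then $D_k^*>0$ if and only if $\varepsilon<k/(k+1)$. If
$\varepsilon\le1/2$, then
\[
D_k^*=k\,f^{-1}(1-\varepsilon)-f^{-1}(\varepsilon).
\]

In other words, suitable networks sustain recurring bursts of
$\lfloor1/(1-\varepsilon)\rfloor$ spikes within any prescribed time,
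however short. For bursts with one more spike this is impossible.

To summarize, the delay does not enter the optimal bounds on
interspike intervals. Without spikes in transit, the shortest
interval of every standard network is $f^{-1}(1-\varepsilon)$. With
spikes in transit, the best long-time bound over all standard
networks is lower by $f^{-1}(\varepsilon)$ if $\varepsilon<1/2$, and
it is zero otherwise. We have not determined the positive value of
$D_k^*$ for $1/2<\varepsilon<k/(k+1)$, a range that occurs only for
$k\ge2$. We also leave open whether all-to-all networks always regain
the full bound $L$, and whether intervals shorter than $L$ can
persist for generic coupling strengths.

\end{document}
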